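\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,float}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\KT}{K_{\mathcal T}}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bD}{\mathbb D}
\newcommand{\bE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Inverse Reinforcement Learning for Linear Quadratic Problems with Poisson Jumps: A Counterexample to Convergence and a Corrected Weight Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

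\begin{abstract}
Du, Li, Li and Xu (arXiv:2607.03169) proposed an iteration that seeks a state weight for which an expert's feedback gain is optimal in a linear jump-diffusion system. Their main theorem asserts convergence whenever the initial weight is positive definite and lies strictly below such an equivalent weight. We show that this assertion is false, so it has no proof at full strength, simple or otherwise. For a system with two states and one input, the weights and gains diverge from every positive definite initial weight strictly below the expert's. We then give short proofs of what can be retained. The original iteration has the claimed convergence exactly when its weights stay bounded, and the original hypothesis ensures this when the state is scalar. If the weight update is replaced by a projection step, the entire conclusion holds in every dimension after finitely many iterations, provided that an equivalent weight exists. The corrected iteration needs no model when exact second moments satisfying a rank condition are available.

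\medskip
\noindent\textbf{Keywords:} inverse optimal control, inverse reinforcement learning, Poisson jumps, counterexample, alternating projections.
\end{abstract}

\section{Introduction}\label{sec1}

An expert who controls a system exposed to noise and sudden shocks may reveal a feedback law without revealing the objective behind it. Inverse optimal control looks for a cost that explains such a law. In the linear quadratic (LQ) setting the question goes back to Kalman \cite{Kalman}. Boyd \emph{et al.} \cite[Section 10.6]{Boyd} expressed it through linear matrix inequalities. Recently, Yu \emph{et al.} \cite{Yu} and Nguyen and Dao \cite{Nguyen} gave convex formulations for unknown dynamics.

Another approach, in the spirit of inverse reinforcement learning \cite{Ng}, alternates policy iteration steps with an update of the state weight. Xue \emph{et al.} \cite{Xue} developed such a scheme for deterministic tracking, and Sun and Jia \cite{Sun} treated It\^o systems. Du \emph{et al.} \cite{Du} added Poisson jumps and proposed two data-driven versions of the recursion. Cao \emph{et al.} \cite{Cao} studied a mean-field extension. The convergence proofs in \cite{Sun,Du,Cao} observe that the weights increase and then argue that they stay below a fixed equivalent weight. That second step is invalid for states of dimension two or more.

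This paper grew out of an attempt to simplify the proof of the main result of \cite{Du}, its Theorem 3.2. We do not prove that theorem as stated, because it is false. Our results are the following.
\begin{enumerate}[1)]
\item We give a two-dimensional counterexample, with or without Brownian and jump noise. It diverges from every initial weight $N^{(0)}$ with $0<N^{(0)}<N_{\mathcal T}$, where $N_{\mathcal T}$ is the expert's weight. Step sizes in $(0,1]$ do not restore convergence to the expert's gain (Theorem \ref{thm:div}). We know of no earlier counterexample.
\item For the unchanged iteration, the claimed conclusion holds if and only if the weights are bounded. For a scalar state, the hypothesis of \cite{Du} implies boundedness (Theorem \ref{thm:crit}).
\item After changing only the weight update, we obtain the whole claimed conclusion in finitely many steps. This holds in every dimension and for every positive definite initial weight, assuming that an equivalent weight exists (Theorem \ref{thm:new}). The proof consists of one completion of squares and one distance estimate.
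\end{enumerate}

The tools in 3) are known. The stability argument is that of Kleinman \cite{Kleinman}, and the convex viewpoint is that of \cite{Boyd}. Grigoriadis and Skelton \cite{GS} applied alternating projections to matrix inequalities, and Mishra \emph{et al.} \cite{Mishra} applied them to inverse optimization. Tightening a constraint to force finite termination appears in Fukushima \cite{Fukushima} and, for cones, in Ait Rami \emph{et al.} \cite{AitRami}. Kolobov \emph{et al.} \cite{Kolobov} use perturbations with a divergent sum for the same purpose. We prove the special case that we need.

Section \ref{sec2} sets up the problem. Section \ref{sec3} analyzes the original iteration, and Section \ref{sec4} corrects it. Section \ref{sec5} contains examples that can be checked by hand, and Section \ref{sec6} sums up.

\emph{Notation}: $\bS^n$ is the space of real symmetric $n\times n$ matrices, with the usual orders $\ge$ and $>$. Matrix spaces carry the inner product $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and its norm $\|\cdot\|$. For $U\in\bS^n$, the matrix $U_+$ is obtained by replacing the negative eigenvalues of $U$ with zero. The Moore--Penrose inverse of a linear map $T$ is $T^\dagger$, so $\mathrm{id}-T^\dagger T$ is the orthogonal projection onto $\ker T$.

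\section{Preliminaries and Problem Formulation}\label{sec2}

Let $W$ be a scalar Brownian motion, and let $\widetilde N$ be an independent compensated Poisson random measure with intensity $\lambda(de)\,ds$ and mark space $\mathcal E$. As in \cite{Du}, the state $X\in\mathbb R^n$ and the control $u\in\mathbb R^m$ obey
\begin{equation}\label{sys}
dX=(AX+Bu)\,ds+(CX+Du)\,dW+\int_{\mathcal E}\big[E(e)X(s-)+F(e)u\big]\widetilde N(ds,de),\qquad X(0)=x.
\end{equation}
Here $A,B,C,D$ are constant, and $E,F$ are deterministic and square integrable with respect to $\lambda$. A gain $K$ is a \emph{stabilizer} if $u=KX$ gives $\bE|X(s)|^2\to0$ for every $x$. The coefficients matter only through three linear maps on $\bS^n$:
\begin{gather*}
\bA(P)=PA+A^\top P+C^\top PC+\int_{\mathcal E}E^\top PE\,d\lambda,\\
\bB(P)=B^\top P+D^\top PC+\int_{\mathcal E}F^\top PE\,d\lambda,\qquad
\bD(P)=D^\top PD+\int_{\mathcal E}F^\top PF\,d\lambda .
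\end{gather*}
Indeed, for a predictable control that is square integrable on finite intervals, It\^o's formula gives
\begin{equation}\label{ito}
\bE\big[X^\top PX\big]\Big|_{t}^{t'}
=\bE\int_t^{t'}\begin{bmatrix}X\\u\end{bmatrix}^{\top}
\begin{bmatrix}\bA(P)&\bB(P)^\top\\ \bB(P)&\bD(P)\end{bmatrix}
\begin{bmatrix}X\\u\end{bmatrix}ds .
\end{equation}
The Lyapunov operator of a gain $K$ is
\[
\cL_K(P)=\bA(P)+K^\top\bB(P)+\bB(P)^\top K+K^\top\bD(P)K .
\]
The next lemma is standard (see \cite[Theorem 4.1]{Wu}); we include a proof for completeness.

\begin{lemma}\label{lem:lyap}
If $\cL_K(P)<0$ for some $P>0$, then $K$ is a stabilizer. If $K$ is a stabilizer, then $\cL_K$ is invertible and $-\cL_K^{-1}(\Xi)>0$ for every $\Xi>0$.
\end{lemma}

\begin{proof}
Take $u=KX$ and $S(s)=\bE[X(s)X(s)^\top]$. By \eqref{ito}, $\frac{d}{ds}\langle S,P\rangle=\langle S,\cL_K(P)\rangle$ for all $P\in\bS^n$. If $P>0$ and $\cL_K(P)<0$, then $\cL_K(P)\le-\kappa P$ for some $\kappa>0$. Hence $\langle S,P\rangle$ decays exponentially, which proves the first claim.

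The same linear differential equation gives $\langle S(s),P\rangle=x^\top e^{s\cL_K}(P)\,x$. Thus $e^{s\cL_K}$ preserves positive semidefiniteness. If $K$ is a stabilizer, then $e^{s\cL_K}\to0$, necessarily at an exponential rate. So $\cL_K$ is invertible and $-\cL_K^{-1}(\Xi)=\int_0^\infty e^{s\cL_K}(\Xi)\,ds$. For $\Xi>0$, the integrand is positive semidefinite, and it is positive definite near $s=0$.
\end{proof}

\begin{assumption}
Throughout, the input weight $R>0$ and the expert's gain $\KT$ are given, and $\KT$ is a stabilizer.
\end{assumption}

Put $H(P)=R+\bD(P)$. For $P\ge0$ we have $H(P)>0$, and we set
\[
\Gamma(P)=-H(P)^{-1}\bB(P),\qquad \cR(P)=\bA(P)-\bB(P)^\top H(P)^{-1}\bB(P).
\]
Completing the square yields, for every $K$,
\begin{equation}\label{square}
\cL_K(P)+K^\top RK=\cR(P)+\big(K-\Gamma(P)\big)^\top H(P)\big(K-\Gamma(P)\big).
\end{equation}

\begin{definition}
A matrix $N>0$ is an \emph{equivalent weight} if some $P>0$ solves both
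\begin{align}
\cR(P)+N&=0,\label{ric}\\
\cL_{\KT}(P)+N+\KT^\top R\KT&=0.\label{lyap}
\end{align}
\end{definition}

These are the Riccati and Lyapunov equations in \cite[Theorem 3.2]{Du}. Together they make $\KT=\Gamma(P)$ the optimal gain for the cost $\bE\int_0^\infty(X^\top NX+u^\top Ru)\,ds$.

\medskip
\noindent\textbf{Problem (ISLQ).} Given $R$ and $\KT$, find an equivalent weight.
\medskip

By Lemma \ref{lem:lyap}, equation \eqref{lyap} has a unique solution $P=\cP(N)$ for each $N\in\bS^n$. The map $\cP$ is affine, and $\cP(N)>0$ when $N>0$. Hence the residual
\[
G(N)=\bB(\cP(N))+H(\cP(N))\KT
\]
is also affine in $N$.

\begin{lemma}\label{lem:key}
For $N>0$, let $P=\cP(N)$, $K=\Gamma(P)$ and $\Delta(N)=(\KT-K)^\top H(P)(\KT-K)\ge0$. Then $K$ is a stabilizer,
\begin{equation}\label{key}
\cR(P)+N+\Delta(N)=0,
\end{equation}
and
\[
N\text{ is an equivalent weight}\iff\Delta(N)=0\iff K=\KT\iff G(N)=0 .
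\]
\end{lemma}

\begin{proof}
Identity \eqref{square} at the gain $\KT$ turns \eqref{lyap} into \eqref{key}. At the gain $K$ it then gives $\cL_K(P)=-N-\Delta(N)-K^\top RK<0$, so $K$ is a stabilizer. The equivalences follow from \eqref{key}, from $H(P)>0$ and from $G(N)=H(P)(\KT-K)$.
\end{proof}

\section{The Inverse Q-Learning Iteration for Problem (ISLQ)}\label{sec3}

We first state the recursion and the assertion of \cite{Du}. We then prove the valid part and refute the general statement.

\subsection{Stability and a Criterion for Convergence}

Starting from $N^{(0)}>0$, the recursion analyzed in \cite[Section 3.1]{Du} is
\begin{align}
P^{(i+1)}&=\cP(N^{(i)}),\qquad K^{(i+1)}=\Gamma(P^{(i+1)}),\label{eval}\\
N^{(i+1)}&=N^{(i)}+\Delta(N^{(i)}).\label{old}
\end{align}
The Q-function blocks $Q_{uu}^{(i+1)}$ and $Q_{ux}^{(i+1)}$ of that paper are $H(P^{(i+1)})$ and $\bB(P^{(i+1)})$. As there, we consider the infinite sequences, without a stopping test. Theorem 3.2 of \cite{Du} asserts that the following hypothesis implies the following conclusion.
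\begin{itemize}
\item[\textbf{(H)}] There is an equivalent weight $N$ with $0<N^{(0)}<N$.
\item[\textbf{(C)}] The sequences $P^{(i)},K^{(i)},N^{(i)}$ have limits $P^*>0$, $K^*$ and $N^*>0$. The pair $(P^*,N^*)$ solves \eqref{ric} and \eqref{lyap}, and $K^*=\Gamma(P^*)=\KT$.
\end{itemize}
That theorem also requires the matrix $P$ belonging to $N$ to be unique, which is automatic.

\begin{theorem}[Stability and conditional convergence]\label{thm:crit}
Consider \eqref{eval}--\eqref{old} with $N^{(0)}>0$.
\begin{enumerate}[1)]
\item Every $K^{(i)}$ is a stabilizer, and {\rm(C)} holds if and only if $\{N^{(i)}\}$ is bounded.
\item If $n=1$, then {\rm(H)} implies {\rm(C)}.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The weights are nondecreasing, hence positive definite, and Lemma \ref{lem:key} gives stability (as in \cite[Theorem 3.1]{Du}). If they are bounded, they converge to some $N^*>0$. By continuity $P^{(i)}$ and $K^{(i)}$ converge too, and \eqref{old} gives $\Delta(N^*)=0$. Lemma \ref{lem:key} now yields (C). Conversely, a convergent sequence is bounded.

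2) Let $P=\cP(N)$ and $K=K^{(i+1)}$. By \eqref{key}, \eqref{ric} and \eqref{square},
\[
N^{(i+1)}=-\cR(P^{(i+1)})=-\cL_K(P^{(i+1)})-K^\top RK,\qquad
N=-\cR(P)\ge-\cL_K(P)-K^\top RK .
\]
Thus, in any dimension,
\begin{equation}\label{gap}
N-N^{(i+1)}\ge-\cL_K(Z),\qquad\text{where } Z=P-P^{(i+1)}=-\cL_{\KT}^{-1}(N-N^{(i)}).
\end{equation}
If $N^{(i)}<N$, then $Z>0$ by Lemma \ref{lem:lyap}. For $n=1$, the same lemma shows that $\cL_K$ is multiplication by a negative number, so $N^{(i+1)}<N$. By induction the weights are bounded, and 1) applies.
\end{proof}

The proof in \cite{Du} infers $\cL_K(Z)<0$ in every dimension from the facts that $Z>0$ and that $K$ is a stabilizer. However, stability provides this inequality for \emph{some} positive definite matrix, not for each one. The same inference occurs in the proofs of \cite[Theorem 3.2]{Sun} and \cite[Theorem 2]{Cao}.

\subsection{A Counterexample}

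Fix any $c\in\mathbb R$ and any scalar function $\eta\in L^2(\lambda)$, possibly zero, and put $\sigma=c^2+\int_{\mathcal E}\eta^2d\lambda$. Take
\begin{equation}\label{ex}
J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad A=J-\frac\sigma2I,\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=cI,\quad E(e)=\eta(e)I,\quad D=F=0 .
\end{equation}
Then $\bA(P)=PJ+J^\top P$, $\bB(P)=B^\top P$ and $\bD(P)=0$, exactly as for the double integrator. Let the expert's weights be $N_{\mathcal T}=I$ and $R_{\mathcal T}=1$, and let $R=1$. Direct substitution shows that
\[
P_{\mathcal T}=\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix}>0,\qquad
\KT=\Gamma(P_{\mathcal T})=-\begin{bmatrix}1&\sqrt3\end{bmatrix}
\]
satisfy \eqref{ric} with $N=I$. They satisfy \eqref{lyap} by \eqref{square}. So $\KT$ is a stabilizer, $I$ is an equivalent weight, and (H) holds whenever $0<N^{(0)}<I$.

\begin{theorem}[Divergence]\label{thm:div}
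For system \eqref{ex} with these $R$ and $\KT$, let $0<N^{(0)}<I$ be arbitrary.
\begin{enumerate}[1)]
\item Under \eqref{eval}--\eqref{old}, the entries $N^{(i)}_{22}$ and $P^{(i)}_{22}$ tend to $+\infty$, and the second entry of $K^{(i)}$ tends to $-\infty$.
\item If \eqref{old} is replaced by $N^{(i+1)}=N^{(i)}+\gamma_i\Delta(N^{(i)})$ with any $\gamma_i\in(0,1]$, then $K^{(i)}$ does not converge to $\KT$.
\end{enumerate}
\end{theorem}

\begin{proof}
We allow step sizes throughout; part 1) is the case $\gamma_i\equiv1$. Put $a_i=1-N^{(i)}_{11}$ and $b_i=1-N^{(i)}_{22}$. By \eqref{lyap}, the matrix $Z=P_{\mathcal T}-P^{(i+1)}$ solves
\[
Z\begin{bmatrix}0&1\\-1&-\sqrt3\end{bmatrix}+\begin{bmatrix}0&-1\\1&-\sqrt3\end{bmatrix}Z+I-N^{(i)}=0 .
\]
The diagonal entries read $-2Z_{12}+a_i=0$ and $2Z_{12}-2\sqrt3Z_{22}+b_i=0$. Therefore
\begin{equation}\label{gain}
K^{(i+1)}-\KT=\begin{bmatrix}Z_{12}&Z_{22}\end{bmatrix}
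=\begin{bmatrix}\dfrac{a_i}{2}&\dfrac{a_i+b_i}{2\sqrt3}\end{bmatrix}.
\end{equation}
Since $H\equiv1$, the diagonal of the weight update is
\begin{equation}\label{ab}
a_{i+1}=a_i-\gamma_i\frac{a_i^2}{4},\qquad b_{i+1}=b_i-\gamma_i\frac{(a_i+b_i)^2}{12}.
\end{equation}
Both sequences are nonincreasing, and $0<a_0<1$ gives $a_i>0$ for all $i$. Using $a^2-ab+b^2\ge\frac34a^2$ and then $y-1\ge\log y$, we get
\[
\frac{b_i}{a_i}-\frac{b_{i+1}}{a_{i+1}}
=\frac{\gamma_i(a_i^2-a_ib_i+b_i^2)}{12\,a_{i+1}}
\ge\frac{\gamma_ia_i^2}{16\,a_{i+1}}
=\frac14\Big(\frac{a_i}{a_{i+1}}-1\Big)
\ge\frac14\log\frac{a_i}{a_{i+1}} .
\]
Summation gives
\begin{equation}\label{log}
\frac{b_i}{a_i}\le\frac{b_0}{a_0}-\frac14\log\frac{a_0}{a_i}.
\end{equation}
Consequently, if $a_i\to0$, then some $b_j$ is negative, and the nonincreasing sequence $b_i$ cannot tend to $0$. By \eqref{gain}, $K^{(i)}\to\KT$ would require both $a_i\to0$ and $b_i\to0$. This proves 2).

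Now let $\gamma_i\equiv1$. The limit $a$ of $a_i$ satisfies $a=a-a^2/4$, so $a=0$. By \eqref{log}, $b_i$ decreases to some $b\in[-\infty,0)$. A finite $b$ would satisfy $b=b-b^2/12$, which is impossible. Hence $b_i\to-\infty$, and 1) follows from \eqref{gain}.
\end{proof}

Thus (H) does not imply (C), and \cite[Theorem 3.2]{Du} is false. By Theorem \ref{thm:crit}, two is the smallest state dimension in which this happens. The case $\eta=0$ also contradicts \cite[Theorem 3.2]{Sun}, which concerns the same recursion without jumps.

\section{A Projected Inverse Policy Iteration Algorithm for Problem (ISLQ)}\label{sec4}

Update \eqref{old} can only increase the weight, so it cannot undo an overshoot. We keep \eqref{eval} and replace \eqref{old}. By Lemma \ref{lem:key}, the equivalent weights are the positive definite points of the affine set $\{G=0\}$, which suggests projecting onto that set.

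\subsection{Algorithm Design, Stability and Convergence}

Let $T=G(\cdot)-G(0)$ be the linear part of $G$.

\begin{algorithm}[H]
\caption{Projected Inverse Policy Iteration}\label{alg}
\textbf{Initialization}: Choose $N^{(0)}>0$ and numbers $\epsilon_i>0$, for instance $\epsilon_i=1/(i+1)$.

For $i=0,1,2,\dots$:
\begin{enumerate}[1:]
\item \textbf{Policy Evaluation}: $P^{(i+1)}=\cP(N^{(i)})$.
\item \textbf{Policy Improvement}: $K^{(i+1)}=\Gamma(P^{(i+1)})$.
\item \textbf{Weight Update}: With $Y^{(i)}=N^{(i)}-T^\dagger G(N^{(i)})$, set
\[
N^{(i+1)}=\begin{cases}Y^{(i)}&\text{if }Y^{(i)}>0,\\ Y^{(i)}+(\epsilon_iI-Y^{(i)})_+&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{algorithm}

The second branch raises to $\epsilon_i$ every eigenvalue of $Y^{(i)}$ that lies below $\epsilon_i$.

\begin{theorem}[Stability, convergence and optimality]\label{thm:new}
Suppose that an equivalent weight $N$ exists, and let $\delta$ be its smallest eigenvalue. Assume that $\sum_i\epsilon_i=\infty$ and that $\epsilon_i\le\delta$ for all large $i$; the choice $\epsilon_i=1/(i+1)$ always qualifies. Then, for every $N^{(0)}>0$, Algorithm \ref{alg} has the following properties.
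\begin{enumerate}[1)]
\item Every $K^{(i)}$ is a stabilizer.
\item The sequences $P^{(i)},K^{(i)},N^{(i)}$ are eventually constant, and {\rm(C)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Both branches give $N^{(i+1)}>0$, so 1) follows from Lemma \ref{lem:key}.

Since $G(N)=0$, we have $G(\cdot)=T(\cdot-N)$. Hence $Y^{(i)}-N=(\mathrm{id}-T^\dagger T)(N^{(i)}-N)$ is the orthogonal projection of $N^{(i)}-N$ onto $\ker T$. It follows that
\[
G(Y^{(i)})=0,\qquad\|Y^{(i)}-N\|\le\|N^{(i)}-N\| .
\]
Suppose that step $i$ uses the second branch and that $\epsilon_i\le\delta$. The matrix $U=(\epsilon_iI-Y^{(i)})_+\ge0$ then has an eigenvalue at least $\epsilon_i$. Diagonalizing $Y^{(i)}$ shows that $UN^{(i+1)}=\epsilon_iU$. Expanding $Y^{(i)}-N=(N^{(i+1)}-N)-U$, we obtain
\begin{equation}\label{dist}
\|N^{(i)}-N\|^2-\|N^{(i+1)}-N\|^2
\ge2\langle U,N-\epsilon_iI\rangle+\|U\|^2
\ge2(\delta-\epsilon_i)\epsilon_i+\epsilon_i^2\ge\delta\epsilon_i .
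\end{equation}
As $\sum_i\epsilon_i=\infty$, this cannot hold for all large $i$. So some step $j$ uses the first branch. Then $N^*=N^{(j+1)}=Y^{(j)}$ is positive definite and $G(N^*)=0$. All later steps leave $N^*$ unchanged, and Lemma \ref{lem:key} gives (C).
\end{proof}

Under the original hypothesis (H), one may also take every $\epsilon_i$ equal to the smallest eigenvalue $\epsilon$ of $N^{(0)}$. By \eqref{dist}, the second branch is then used at most $\|N-N^{(0)}\|^2/(\delta\epsilon)$ times.

\subsection{Implementation of Algorithm \ref{alg}}

The correction uses the same data as \cite[Algorithm 2]{Du}, whose off-policy evaluation follows the pattern of \cite{Jiang,Sun}. Run \eqref{sys} with a behavior control as in \eqref{ito}. For times $t_0<\dots<t_l$ and $j=1,\dots,l$, record
\[
\Sigma_j=\bE\int_{t_{j-1}}^{t_j}\begin{bmatrix}X\\u\end{bmatrix}\begin{bmatrix}X\\u\end{bmatrix}^\top ds,\qquad
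\Theta_j=\bE\big[XX^\top\big]\Big|_{t_{j-1}}^{t_j}.
\]
We take these moments to be exact. The hypothesis of the next lemma is the rank condition of \cite[Section 4.2]{Du}.

\begin{lemma}\label{lem:data}
Suppose that $\Sigma_1,\dots,\Sigma_l$ span $\bS^{n+m}$, and let $N\in\bS^n$. The linear equations
\[
\langle\Theta_j,P\rangle=\left\langle\Sigma_j,
\begin{bmatrix}-N-\KT^\top(R+\widehat D)\KT-\KT^\top\widehat B-\widehat B^\top\KT&\widehat B^\top\\ \widehat B&\widehat D\end{bmatrix}\right\rangle,\qquad j=1,\dots,l,
\]
in $(P,\widehat B,\widehat D)\in\bS^n\times\mathbb R^{m\times n}\times\bS^m$ have the unique solution $P=\cP(N)$, $\widehat B=\bB(P)$, $\widehat D=\bD(P)$.
\end{lemma}

\begin{proof}
By \eqref{ito} and the spanning condition, the equations hold exactly when the displayed block matrix equals the one in \eqref{ito}. The lower blocks say that $\widehat B=\bB(P)$ and $\widehat D=\bD(P)$. The upper left block is then \eqref{lyap}.
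\end{proof}

So the data determine $\cP(N)$ and $G(N)$, and also $\Gamma(\cP(N))$ for $N>0$. Evaluating $G$ at $0$ and on a basis of $\bS^n$ gives $T$ once and for all. Neither the coefficients of \eqref{sys} nor $\lambda$ is needed.

Under the same spanning condition, \eqref{ito} reduces the weight update of \cite[Algorithm 2]{Du} to $N^{(i+1)}=-\cR(P^{(i+1)})$. By \eqref{key} this is \eqref{old}. Theorem \ref{thm:div} therefore also applies to that algorithm, and contradicts the convergence part of \cite[Theorem 4.1]{Du}.

\section{Illustrative Examples}\label{sec5}

All numbers in the two examples are exact.

\begin{example}
In system \eqref{ex}, let $N^{(0)}=\operatorname{diag}(1/20,19/20)$. Then \eqref{ab} with $\gamma_0=1$ gives $N^{(1)}_{22}=31/30$. The bound $N^{(1)}<I$ claimed in \cite{Du} thus fails at the first step. By \eqref{gap}, the $(2,2)$ entry of $\cL_{K^{(1)}}(Z)$ is at least $1/30$, although $Z>0$ and $K^{(1)}$ is a stabilizer.

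Now apply Algorithm \ref{alg} with any $0<N^{(0)}<I$. By \eqref{gain}, the set $\{G=0\}$ consists of the symmetric matrices with unit diagonal. So $Y^{(0)}$ is $N^{(0)}$ with its diagonal reset to $1$. It is positive definite because $|N^{(0)}_{12}|<1$. Hence a single update produces an equivalent weight.
\end{example}

\begin{example}
The original assertion remains false even if the equivalent weight is assumed unique. Take the noise-free system with
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=R=R_{\mathcal T}=N_{\mathcal T}=I,\qquad P_{\mathcal T}=I,\qquad\KT=-I .
\]
Here $G(N)=\cP(N)-I$ is injective, so $I$ is the only equivalent weight. For $N^{(0)}=\operatorname{diag}(0.19,0.99)$, the recursion \eqref{eval}--\eqref{old} gives
\[
Z=I-P^{(1)}=\begin{bmatrix}0.305&0.1\\0.1&0.105\end{bmatrix},\qquad N^{(1)}=N^{(0)}+Z^2,\qquad N^{(1)}_{22}=1.011025>1 .
\]
The nondecreasing weights cannot converge to $I$, so they are unbounded by Theorem \ref{thm:crit}. Algorithm \ref{alg} gives $N^{(1)}=I$.
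\end{example}

The simulation in \cite[Section 5]{Du} is itself at odds with the claimed bound. It has $R=R_{\mathcal T}$ and $N^{(0)}=0.01I<N_{\mathcal T}=\operatorname{diag}(1,3)$, yet it reports a final weight whose $(1,1)$ entry is $5.9808$.

\section{Conclusion}\label{sec6}

Starting below an equivalent weight does not make the iteration of \cite{Du} converge, even with two states and one input. Its gains are always stabilizing, but its claimed convergence holds exactly when the weights are bounded. The original hypothesis guarantees this for a scalar state. With a projected weight update, the complete conclusion holds in any dimension after finitely many steps, whenever an equivalent weight exists. Our data-driven statements assume exact moments and a rank condition; sampling errors are not treated.

\end{document}
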